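# THE COST OF EXACT AND APPROXIMATE SAMPLING FROM A FACTORIAL LANGUAGE AFTER TUNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branching sampler of Andrieu, Chopin, Doucet and Rubenthaler is tuned once and is then meant to return exact samples. For self-avoiding walks, it rests on the fact that every piece of such a walk is self-avoiding. We ask how cheap a tuned sampler using only this property can be. We consider factor-closed languages, accessed by membership queries, with of order $\mu^kk^{\gamma-1}$ words of length $k$ on $O(\mu)$ letters, all constants being known. After polynomial tuning, an approximate sample of length $T$ costs $O(T^\gamma)$ queries, and this is optimal over large alphabets. Exact samples cost $\Omega(T^2)$ queries in the worst case, for any tuning budget, provided the alphabet is large enough; over a fixed alphabet, polynomial tuning saves at most a factor $\log^2T$ in this bound. For $\gamma<3/2$ we construct an exact sampler with $O(T^2)$ expected queries. Under the conjectured growth of the number of walks, and given its constants, it draws planar self-avoiding walks in expected time $O(T^2)$.

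## 1. Introduction

Let $\mathcal A$ be an alphabet of $q$ letters. A set $L$ of words is *factorial* if it contains every factor (block of consecutive letters) of each of its words. The step sequences of self-avoiding walks are an example. We write $L_k$ for the words of length $k$ in $L$, $c_k=\#L_k$ and $[n]=\{1,\dots,n\}$. Our target is the uniform law $\pi$ on $L_T$.

**Hypothesis 1.** *For given $\gamma\ge1$, $K\ge1$ and $\mu>0$, we have $q\le K\mu$ and*
$$K^{-1}k^{\gamma-1}\le c_k\mu^{-k}\le Kk^{\gamma-1}\qquad\text{for all }k\in[T].$$

A sampler knows $T,\mathcal A,\gamma,K,\mu$. It learns about $L$ by *queries*, each asking whether one word belongs to $L$. An *$R$-tuned sampler* has two phases.

- The tuning phase makes at most $R$ queries and writes a table.
- The sampling phase reads the table, uses fresh randomness and returns a word. Its expected number of queries is the *cost*.

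The sampler is *$\varepsilon$-accurate* if, for every $L$ satisfying Hypothesis 1, the law of the output given the table is within $\varepsilon$ of $\pi$ in total variation with probability at least $0.99$. Exact samplers are $0$-accurate.

Proposing uniform words until one lies in $L$ takes exponential time when $\mu<q$. In [ACDR16, Section 5.1], a tuned branching process is dominated by processes that forget their past, and this permits coupling from the past [PW96]. The running time for planar walks is estimated there numerically, at about $T^{3.85}$. With a correction explained in Remark 3.3, that method uses $O(T^{1+\gamma})$ queries. The exponent $1+\gamma$ also appears in the bounds of Sokal and Thomas [ST89] and of Randall and Sinclair [RS00] for chains that add or delete one step. The pivot algorithm is much faster in practice, but its analysis is heuristic [Cli10].

We prove the following bounds on the worst-case cost under Hypothesis 1.

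| Sampler | Lower bound | Upper bound |
|---|---|---|
| exact, $\gamma<3/2$ | $cT^2$ | $CT^2$, with no tuning |
| $0.1$-accurate, any $\gamma$ | $cT^\gamma$ | $CT^\gamma$, after polynomial tuning |

The lower bounds hold for $K$ large enough and every $R$, on an alphabet that depends on $T$ and $R$. So for $\gamma<3/2$, the exponent of the branching method can be lowered to $2$ and no further, and exactness costs a factor $T^{2-\gamma}$.

Three limitations should be kept in mind.

- The lower bounds concern worst-case languages, not self-avoiding walks.
- The quadratic sampler needs Hypothesis 1 for its exactness as well as for its cost.
- For $\gamma\ge3/2$, we only place the cost of exact sampling between $T^{\max(2,\gamma)}$ and $T^{1+\gamma}$.

The quadratic sampler builds short words by dimerization (see [MS93]), with reuse as in divide-and-conquer sequential Monte Carlo [LJN+17, KCJ24]. It assembles them by the method of [ACDR16], inside a particle Gibbs sampler [ADH10]. The artificial atom of [LDŁ14] then gives exact samples. The main work is to show that the Gibbs sampler forgets *every* starting word in a bounded number of steps.

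Section 2 proves the lower bounds. Section 3 gives the branching sampler in the form we need, and Section 4 studies the Gibbs sampler. Section 5 contains the two algorithms, and Section 6 treats self-avoiding walks. A tail estimate is proved in the Appendix.

Throughout, $a=\gamma-1$, $z=1/\mu$ and $b_k=c_kz^k$, with $b_0=1$. The constants $c,C>0$ depend only on $\gamma$ and $K$ and may change from line to line.

## 2. Lower bounds

**Theorem 2.1.** *For every $\gamma\ge1$ there are $K,c>0$ with the following properties, for all large $T$ and all $R\ge T$. In each case the bound holds, for a suitable $(\mathcal A,\mu)$, on some language satisfying Hypothesis 1.*

1. *Every $R$-tuned $\varepsilon$-accurate sampler with $0\le\varepsilon\le1/(20\sqrt R)$ has cost at least $cT^2$. If $R\le e^{\sqrt T}$, the bound $cT^2/(\log R)^2$ holds on an alphabet whose size depends only on $\gamma$.*
2. *Every $R$-tuned $0.1$-accurate sampler has cost at least $cT^\gamma$.*

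2.1. **Two families of languages.** The *product* of two factorial languages consists of the words of pairs whose coordinates lie in the two languages. It is factorial, and its counts are the products of the counts.

For every $a\ge0$ there is a factorial language $L^{(a)}$ with $c_k\asymp\mu_a^kk^a$ for some $\mu_a\geq1$. For $a=0$, take $\{0,1\}^*$. For $0<a\le1$, prescribe positions so that $\lfloor(1-a)\log_2(j+1)\rfloor$ of them lie in $[j]$, for every $j$. Let $P$ be the set of binary words that vanish at those positions. With a third letter $\star$, the language $\{0,1\}^*\cup\{0,1\}^*\star P$ is factorial and
$$c_k2^{-k}\asymp1+\sum_{j<k}(j+1)^{a-1}\asymp k^a .$$
Products give all $a>1$.

Next, let $\mathcal W$ be a set of $w$ words of length $r$ on $q_0$ letters, such that no nonempty proper prefix of a member is a suffix of a member. We require
$$w\text{ even},\qquad w\ge RT^2,\qquad \frac{q_0^r}{64r}\le w\le\frac{q_0^r}{8r}.\tag{2.1}$$
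One choice is $r=1$, $q_0=8w$. Another is $q_0=2$, $r\asymp\log R$, using a classical code (see [Bla15]). Take the words $0^h1y1$ of length $r$, where $h=\lceil\log_2r\rceil+1$ and $y$ has no $h$ consecutive zeros. There are at least $2^{r-h-3}\ge2^r/(32r)$ of them, and we keep a suitable subset.

For $F\subset\mathcal W$, let $L(F)$ be the language of words with no factor in $F$. Write $q_0^kv_k(\phi)$ for its counts, where $\phi=q_0^{-r}\#F$. Members of $\mathcal W$ cannot overlap, so
$$v_k=v_{k-1}-\phi v_{k-r}\quad(k\geq1),\qquad v_0=1,\qquad v_k=0\quad(k<0).$$

**Lemma 2.2.** *Let $0\le\phi\le\phi'\le1/(8r)$. There is $\rho\in[3/4,1]$ such that $\rho^k\le v_k(\phi)\le\frac65\rho^k$ for all $k\geq0$. If $r\le T/2$, then $v_T(\phi')\le e^{-T(\phi'-\phi)/2}v_T(\phi)$.*

*Proof.* The equation $\rho=1-\phi\rho^{1-r}$ has a root in $[1-2\phi,1-\phi]$, and $\rho^r\ge3/4$. By the recursion, $v_k-\phi\sum_{i=1}^{r-1}\rho^{i-r}v_{k-i}$ is multiplied by $\rho$ when $k$ increases by one. So $g_k=v_k\rho^{-k}$ satisfies
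$$g_k=1+\phi\rho^{-r}\sum_{i=1}^{r-1}g_{k-i}.$$
As $r\phi\rho^{-r}\le1/6$, we get $1\le g_k\le6/5$.

The ratios $\rho_k=v_k/v_{k-1}\in(0,1]$ equal $1$ for $k<r$, and $1-\phi/(\rho_{k-1}\cdots\rho_{k-r+1})$ for $k\ge r$. By induction, $\rho_k(\phi')\le\rho_k(\phi)-(\phi'-\phi)$ for $k\ge r$. Multiplying over $k$ gives the second claim. □

2.2. **Proof of Theorem 2.1(1).** Fix $F_0\subset\mathcal W$ of size $w/2$, and set $\Delta=\lceil2q_0^r/(T\sqrt R)\rceil$. By (2.1), $\Delta/w\le256r/(T\sqrt R)$. Let $F$ be a uniform subset of $\mathcal W$, of size $w/2$ in case 0 and of size $w/2+\Delta$ in case 1.

Write $L(F_0)$ and $L(F)$ on two disjoint copies of the alphabet. Let $L$ be the product of their union with $L^{(a)}$. By Lemma 2.2, $L$ satisfies Hypothesis 1 with the same $\mu$ in both cases. The $\pi$-probability of the second copy is $1/2$ in case 0. In case 1 it is at most
$$\frac1{1+e^{1/\sqrt R}}\le\frac12-\frac1{5\sqrt R}.$$

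Suppose the cost is at most $N$ on all these languages. Tune once, and run the sampling phase $k=\lceil10^4R\rceil$ times. Compare the frequency of the second copy with $1/2-1/(10\sqrt R)$. By Chebyshev's inequality, this identifies the case with error probability at most $0.02$. It uses at most $N'=R+kN$ queries in expectation.

We answer these queries by *probes*, each asking whether one member of $\mathcal W$ lies in $F$. For a given query, probe its factors of unknown status one at a time, and stop as soon as one of its factors is known to lie in $F$. Each query then discovers at most one member of $F$.

Each of the first $\lfloor w/8\rfloor$ probes succeeds with conditional probability in $[1/4,3/4]$, in both cases. So the expected number of these probes that are made is at most $4N'$. Put $n=\lceil100N'\rceil$. If $n\ge\lfloor w/8\rfloor$, then $N'\ge cRT^2$.

Otherwise, stop the test after $n$ probes. Its error probability is now at most $0.06$. Given the past, the success probabilities of a probe in the two cases differ by at most $8\Delta/(7w)$. Their relative entropy is therefore at most $7(\Delta/w)^2$. The chain rule and Pinsker's inequality give $7n(\Delta/w)^2\ge2(0.88)^2$.

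Either way, $R+kN\ge cRT^2/r^2$. Since $T/r$ is large, $N\ge cT^2/r^2$. The two choices of $r$ give the two claims. □

2.3. **Proof of Theorem 2.1(2).** Let $n\ge100RT^\gamma$, and let $L^0$ be the product of $L^{(a)}$ with the set of all words on $n$ letters. Put $\mu=n\mu_a$. Add $n$ extra letters, and choose among them a uniform subset $F$ of size $f=\lceil C_*nT^{-\gamma}\rceil$. The language $L=L^0\cup L^0FL^0$ is factorial.

The words with a letter in $F$ contribute to $b_k$ an amount of order $C_*T^{-\gamma}k^{1+2a}$. So Hypothesis 1 holds. For a large constant $C_*\geq1$, these words have $\pi$-probability at least $0.9$, and their extra letter is uniform in $F$.

A query with two occurrences of extra letters is always answered "no". Each query therefore probes at most one extra letter. We count the extra letter of the output as one more probe. As $f\ge100R$, with probability at least $3/4$ the output contains a letter of $F$ that was not probed during tuning.

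While fewer than $n/2$ letters have been probed, a new one lies in $F$ with conditional probability at most $2f/n$. If the cost is at most $N$, the sampling phase makes more than $n/4$ probes with probability at most $4(N+1)/n$. Hence $3/4\le(N+1)(2f+4)/n$, and $N\ge cT^\gamma$. □

## 3. Branching over pools of words

Let $\mathcal P_1,\dots,\mathcal P_m$ be finite lists of words of $L$, called *pools*. Give each entry of $\mathcal P_k$ a weight $1/\lambda_k$. A sequence $(p_{i+1},\dots,p_j)$ with $p_k\in\mathcal P_k$ is *valid* if its concatenation lies in $L$. Its weight is the product of the weights. Let $Z_{i,j}$ be the total weight of these valid sequences, with $Z_{i,i}=1$, and set
$$Y=mZ_{0,m}+\sum_{k=1}^mZ_{k,m},\qquad Y'=\sum_{j=0}^{m-1}\Big(mZ_{0,j}+\sum_{k=1}^jZ_{k,j}\Big)Z_{j,j+1}.$$

**Lemma 3.1.** *Add a state $\partial$ of weight $A>0$ to the valid sequences $(p_1,\dots,p_m)$. One can draw a state exactly in proportion to its weight, with at most $(1+Y/(mA))(Y+Y')$ queries in expectation.*

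*Proof.* Grow independent trees $\mathcal F_0,\dots,\mathcal F_m$. The root of $\mathcal F_k$ is the empty sequence, placed in generation $k$. An individual of generation $j<m$ tries each $p\in\mathcal P_{j+1}$ an independent Poisson number of times, with mean $1/\lambda_{j+1}$. Each valid extension becomes a child. At the root of $\mathcal F_0$, the means are multiplied by $m$. The expected number of tries is $Y'$, and the expected size of generation $m$ is $Y$.

Give each individual of generation $m$ an exponential clock of rate $1$, and give $\partial$ a clock of rate $mA$. This defines a random map $\psi$ on states, as follows.

- The state $\partial$ and the individuals of generation $m$ in $\mathcal F_0$ are always eligible, and propose themselves.
- From the state $(p_1,\dots,p_m)$, an individual $y$ of generation $m$ in $\mathcal F_k$, $k\geq1$, is eligible if $(p_1,\dots,p_k,y)$ is valid. It proposes that sequence.

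The map returns the eligible proposal with the smallest clock.

To see that the target law is invariant, give the pair (state, $\mathcal F_0$) the following density with respect to the law of $\mathcal F_0$. It is $mA$ for $\partial$, and for a sequence $p$ it is the number of copies of $p$ in $\mathcal F_0$. The first marginal is proportional to the target. Apply the Mecke formula [LP17, Theorem 4.1] once per generation. Given $p$, the tree is an unconditioned tree, together with a line of descent spelling $p$ and an independent tree grown from each nonempty prefix of $p$. Since $L$ is factorial, the tree grown from $(p_1,\dots,p_k)$ can be obtained by pruning $\mathcal F_k$. Thus $\psi$ is one step of a Gibbs sampler.

Draw independent maps $\psi_1,\psi_2,\dots$ until, in $\psi_n$, the clock of $\partial$ is the smallest of all. Then $\psi_n$ is constant, so $\psi_1\circ\dots\circ\psi_n(\partial)$ has the target law [PW96]. Jensen's inequality gives $\mathbb En\le1+Y/(mA)$. Building and evaluating one map takes at most $Y'+Y$ queries on average. Wald's identity finishes the proof. □

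**Corollary 3.2.** *Under Hypothesis 1, $\pi$ can be sampled exactly with at most $CT^{1+\gamma}$ queries in expectation.*

*Proof.* Take $m=T$, $\mathcal P_k=L_1$, $\lambda_k=\mu$ and $A=T^a$, so that $Z_{i,j}=b_{j-i}$. We need not list $L_1$: trying all letters at the same rate costs a further factor $q/c_1\le K^2$. Repeat until the result differs from $\partial$. □

*Remark 3.3.* This is the construction of [ACDR16] with one necessary change. The offspring law along the distinguished line must be size-biased, as it is above, and not merely conditioned to be positive. As stated, [ACDR16, Theorem 3.1] fails in the following example.

In its notation, take $T=3$ and $n_1=1$. The state is uniform on $\{0,1\}$ and never changes. Let $G_1=1$, with one or two children equally likely. Let $G_2(1)=1$ and $G_2(0)=1/2$, with one child with probability $G_2$ and none otherwise. Then
$$Q(1,0)=\tfrac12\big(\tfrac12\cdot\tfrac34+\tfrac18\big)=\tfrac14,\qquad Q(0,1)=\tfrac12\big(\tfrac12\cdot\tfrac78+\tfrac12\big)=\tfrac{15}{32}.$$
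The stationary odds are $15/8$, while the target odds are $2$.

## 4. A Markov chain on $L_T\cup\{\partial\}$

In this section Hypothesis 1 holds, $a<1/2$ and $T$ is large. Set $\delta=10^{-4}$, and fix $\kappa>0$ such that
$$\kappa<1-a,\qquad \frac a{1+a}<1-a-\kappa(1-a).\tag{4.1}$$
The value $\kappa=1/3$ always works. Constants may also depend on $\kappa$. We put
$$\ell=\lceil T^\kappa\rceil,\qquad\zeta=\ell T^{a-1},\qquad D=T^{a/(1+a)},\qquad u=T^\theta,$$
where $\theta$ lies strictly between the two sides of the second inequality in (4.1). Both $\zeta$ and $D/u$ are bounded by negative powers of $T$.

4.1. **The pools.** Divide $[T]$ into $m$ consecutive *blocks*, with lengths in $[\ell,2\ell)$. Halve each block repeatedly, as evenly as possible, down to single sites. All the resulting intervals, blocks included, are called *nodes*. Set
$$\lambda_B^*=T|B|^{-(1-a-2\delta)}.$$

Let $n_0=\lceil qT/\mu\rceil$, and put $\lambda_B=n_0\mu/q$ when $B$ is a single site. For a node $B$ with halves $B',B''$, put
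$$M_B=\lfloor\lambda_{B'}\lambda_{B''}/\lambda_B^*\rfloor,\qquad\lambda_B=\lambda_{B'}\lambda_{B''}/M_B.$$
By induction, $M_B\ge1$ and $\lambda_B^*\le\lambda_B\le2\lambda_B^*$.

Draw $n_0$ independent uniform letters at each site. A *particle* on $B$ is a map $B\to[n_0]$, and it spells a word. Each particle on a half of $B$ receives an independent uniform colour in $[M_B]$. A particle on $B$ is *alive* if its word lies in $L$ and, at every node inside $B$ of length at least $2$, its restrictions to the two halves have the same colour. We compute the lists of live particles from the sites upwards, with one query for each live pair of equal colour.

Let $I$ be a node, or a union of consecutive blocks. Its *components* are $I$ itself in the first case, and the blocks in the second. Write $L_I$ for $L_{|I|}$ indexed by $I$. For $y\in L_I$, set
$$W_I(y)=\prod_{B\text{ component}}\frac{\#\{\text{live particles on }B\text{ spelling }y_B\}}{\lambda_B},\qquad Z_I=\sum_{y\in L_I}W_I(y).$$
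The definitions give
$$\lambda_Bz^{|B|}=(n_0/q)^{|B|}\prod_{B'\subset B,\ |B'|\ge2}M_{B'}^{-1},\tag{4.2}$$
where the product runs over nodes. Hence $\mathbb EW_I(y)=z^{|I|}$. We omit the index $I$ when $I=[T]$.

4.2. **The kernel.** For $x\in L_I$, let $\mathbb P^x$ be the law conditioned on the constant map $1$ spelling $x$ and being alive on every component. To simulate it, we prescribe the first letter at each site and one equality of colours at each node of length at least $2$. We write $\mathbb P^\partial=\mathbb P$.

From $\xi\in L_T\cup\{\partial\}$, the kernel $Q$ moves in two steps.

1. Draw the pools under $\mathbb P^\xi$.
2. Apply Lemma 3.1 to the live particles on the blocks, with $A=T^a$. This chooses $y$ with weight $W(y)$, or $\partial$ with weight $T^a$.

By symmetry of the labels, $\mathbb E[W(x)f(W)]=z^T\mathbb E^xf(W)$ for every function $f$. So $Q$ is a Gibbs sampler. Its invariant law $\bar\pi$ gives weight $z^T$ to each word and $T^a$ to $\partial$. When $\xi$ has law $\bar\pi$, the pools have, up to relabelling, the density
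$$\frac{T^a+Z}{T^a+b_T}\quad\text{with respect to }\mathbb P.\tag{4.3}$$

4.3. **The effect of prescribed words.** A *point* is a pair $v=(B,y)$, made of a node and a word indexed by it. Set $\nu_v=z^{|B|}$, $\lambda_v=\lambda_B$ and $t_v=2/\lambda_B^*$. For a set $S$ of points, $t(S)$ denotes the sum of the $t_v$, and $t^S,\nu^S,\lambda^S$ denote products. We call $S$ *disjoint* if its points have pairwise disjoint nodes. Its *gaps* in an interval $I$ are the maximal subintervals that it leaves uncovered.

For a word $y$ indexed by an interval $I$, let $X(y)=\{(B,y_B):B\subset I\}$. Lengths decrease geometrically along each branch of nodes. Therefore
$$\text{the points of }X(y)\text{ inside one block have total }t\text{-weight at most }C\ell/T.\tag{4.4}$$
In particular, $t(X(y))\le C$. For any interval $I$ and any set $X$ of points, define
$$H_I(X)=z^{|I|}\sum_{y\in L_I}\ \sum_{\substack{S\subset X\cap X(y)\\ S\text{ disjoint}}}\frac{t^S}{\nu^S}.$$

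**Lemma 4.1.** *Let $I$ be as in Section 4.1. For $x,y\in L_I$,*
$$\mathbb E^xW_I(y)\le z^{|I|}\sum_{\substack{S\subset X(x)\cap X(y)\\ S\text{ disjoint}}}\frac1{\lambda^S\nu^S}.\tag{4.5}$$
*Given that two fixed maps $I\to[n_0]$ are alive on all components and spell $x$ and $x'$, the mean of $Z_I$ is at most $H_I(X(x)\cup X(x'))$.*

*Proof.* Consider a further map, required to spell $y$. Let $S$ record the maximal nodes on which it agrees with a conditioned map. At each site outside $S$, it has at most $n_0$ possible values, and the letter it selects is still uniform.

At each node $B$ of length at least $2$ not contained in a node of $S$, it needs a new equality of colours. This has conditional probability $1/M_B$, because three distinct edges of a bipartite graph cannot form a cycle. Different nodes involve independent colours. Summing and using (4.2) gives (4.5).

With two conditioned maps, there are at most two choices at each node of $S$, and $2/\lambda_v\le t_v$. □

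Suppose a disjoint set $S$ has $j\ge1$ points in $I$. One gap $J$ can be bounded by $b_{|J|}\le K^2b_{|I|}$. For the at most $j$ others, use $b_{|J|}\le K(1+|J|)^a$ and concavity of the logarithm. This gives
$$\prod_{J\text{ gap}}b_{|J|}\le K^2b_{|I|}\big(K(|I|/j)^a\big)^j.\tag{4.6}$$

We call $X$ *clean* if $H_I(X)\le C_0b_{|I|}$ for every interval $I\subset[T]$. The constant $C_0\geq1$ is supplied by the next lemma, proved in the Appendix. Subsets of clean sets are clean.

**Lemma 4.2.** *There is a constant $C_0$ with the following property, for large $T$. Let intervals $J_i\subset[T]$ cover each site at most twice, and let the $y_i$ be independent and uniform in $L_{J_i}$. Then $\bigcup_iX(y_i)$ is clean with probability at least $1-T^2e^{-u}$.*

Because $L$ is factorial, cutting a word at the points taken from $X_1$ gives
$$H_I(X_1\cup X_2)\le\sum_{S\subset X_1\text{ disjoint, inside }I}t^S\prod_{J\text{ gap}}H_J(X_2).$$
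The sum of $t^S$ over subsets of $X_1$ of size $j$ is at most $t(X_1)^j/j!$. Also, for $h\ge0$,
$$1+\sum_{j\ge1}\frac{h^j}{j!\,j^{aj}}\le\exp\min\big(h,\,2h^{1/(1+a)}\big).\tag{4.7}$$
For the second bound, use $j^j\ge j!$ and $\sum x_j^{1+a}\le(\sum x_j)^{1+a}$. With (4.6), we obtain
$$H_I(X_1\cup X_2)\le Cb_{|I|}\,e^{CT^at(X_1)}\quad\text{if }X_2\text{ is clean},\tag{4.8}$$
$$H_I(X)\le\sum_{S\subset X\text{ disjoint, inside }I}t^S\prod_{J\text{ gap}}b_{|J|}\le b_{|I|}\,e^{CD}\quad\text{if }t(X)\le C.\tag{4.9}$$

4.4. **Moments and forgetting.** For a term $(y,S)$ of (4.5), let $X^\circ(y,S)$ be the set of points of $X(y)$ whose nodes lie in gaps of $S$.

**Lemma 4.3.** *For $I$ as in Section 4.1, $\|Z_I\|_3\le Cb_{|I|}$ under $\mathbb P$.*

*Proof.* Expand two of the three factors. Lemma 4.1 gives
$$\mathbb EZ_I^3\le z^{2|I|}\sum_{x,y\in L_I}\ \sum_{\substack{S\subset X(x)\cap X(y)\\S\text{ disjoint}}}\frac{H_I(X(x)\cup X(y))}{\lambda^S\nu^S}.$$

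First take the terms for which $X(x)\cup X^\circ(y,S)$ is not clean. Fix the nodes of $S$, and let $y$ be any word of $L$ on each gap, separately. Lemma 4.2 then applies to $x$ and the gap words. Using (4.9) twice, these terms sum to at most $b_{|I|}^3T^2e^{CD-u}\le b_{|I|}^3$.

In the other terms, the remaining points of $X(y)$ lie on strict ancestors of the nodes of $S$. By (4.4), their total weight is at most $C|S|\ell/T$. So (4.8) gives
$$H_I(X(x)\cup X(y))\le Cb_{|I|}e^{C\zeta|S|}\le Cb_{|I|}2^{|S|}.$$
The sum over $(y,S)$, with its factor $z^{|I|}$, is then at most $Cb_{|I|}H_I(X(x))$. This is at most $Cb_{|I|}^2$, since $X(x)$ is clean. It remains to sum over $x$. □

**Proposition 4.4.** *There are $n_1\in\mathbb N$ and $\beta>0$, independent of $T$, such that $Q^{n_1}(\xi,\partial)\ge\beta$ for every $\xi$.*

*Proof.* Let $s(x)\le T$ be the least number of blocks whose points must be removed from $X(x)$ to leave a clean set. By (4.4) and (4.8),
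$$H_{[T]}(X(x))\le CT^ae^{C\zeta s(x)}.\tag{4.10}$$

We have $Q(x,y)\le T^{-a}\mathbb E^xW(y)$, which we expand by (4.5). If $X^\circ(y,S)$ is clean, then $s(y)\le|S|$. The other terms contribute at most $T^2e^{CD-u}\le1/4$ in total, by Lemma 4.2 and (4.9). Since $1/\lambda^S\le2^{-|S|}t^S$,
$$Q\big(x,\{y:s(y)>k\}\big)\le C2^{-k}e^{C\zeta s(x)}+\tfrac14.$$
So, with probability at least $1/2$, the next state is $\partial$ or satisfies $s\le C_1(1+\zeta s(x))$, for some constant $C_1$.

As $\zeta$ is bounded by a negative power of $T$, a bounded number of such steps leads to $\partial$ or to a word with $s\le2C_1$. From any such state $\xi$, Jensen's inequality gives $Q(\xi,\partial)\ge T^a/(T^a+\mathbb E^\xi Z)\ge c$. Here we used (4.10) for words, and $\mathbb EZ=b_T$ for $\partial$. □

**Proposition 4.5.** *For $\kappa=1/3$, one step of $Q$ from a state of law $\bar\pi$ takes at most $CT^2$ queries in expectation.*

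*Proof.* All norms are taken under $\mathbb P$. By Lemma 4.3, the density (4.3) has bounded $L^3$ norm.

Let $U_B$ be the number of pairs tested at $B$, and let $N',N''$ be the numbers of live particles on its halves. Given the two lists, the $N'N''$ colour equalities are pairwise independent, each with probability $1/M_B$. The variables $N'$ and $N''$ are independent. Lemma 4.3 therefore gives
$$\|U_B\|_2\le C\lambda_B|B|^{2a}.\tag{4.11}$$
By Cauchy–Schwarz, the expected cost of the pools is at most
$$Tn_0+CT\sum_{k\in[T]}\sum_{B\ni k}|B|^{3a-2+2\delta}\le CT^2.$$

In Lemma 3.1, the factors $Z_{k,j}$ and $Z_{j,j+1}$ are independent. Hence $\|Y\|_3\le CmT^a$ and $\|Y'\|_3\le Cm^2T^a\ell^a$. Hölder's inequality with three factors bounds the expected cost of the second step by
$$Cm^2T^a\ell^a\le CT^{2+(4a-2)/3}\le CT^2.\qquad\square$$

## 5. Algorithms

5.1. **Exact sampling.**

**Theorem 5.1.** *Under Hypothesis 1 with $\gamma<3/2$, there is a sampler with no tuning phase whose output has law exactly $\pi$ and whose cost is at most $CT^2$.*

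We follow [LDŁ14, Section 3.2], with $\kappa=1/3$, $P=Q^{n_1}$ and $\eta=\beta/2$. We need the Bernoulli factory of [Hub16, Theorem 1]. Given $h>1$, and coins of unknown bias $p$ with $hp\le1-\eta$, it produces a coin of bias $hp$ from at most $9.5h/\eta$ tosses in expectation.

**Algorithm 1** (exact sampling)

1. Set $\xi=\partial$. Draw $N\ge0$ with $\mathbb P(N=n)=\eta(1-\eta)^n$.
2. Repeat $N$ times: toss a coin of bias $(1-P(\xi,\partial))/(1-\eta)$ with the factory. On tails, set $\xi=\partial$. On heads, draw from $P(\xi,\cdot)$ until a word appears, and let $\xi$ be that word.
3. If $\xi\ne\partial$, return it. Otherwise start again.

*Proof.* Corollary 3.2 covers bounded $T$. By Proposition 4.4, the required bias is at most $(1-2\eta)/(1-\eta)\le1-\eta$, so the factory applies.

Step 2 simulates the kernel $\widetilde P$ defined by $P=\eta\delta_\partial+(1-\eta)\widetilde P$. Iterating $\bar\pi=\eta\delta_\partial+(1-\eta)\bar\pi\widetilde P$ gives
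$$\bar\pi=\sum_{n\ge0}\eta(1-\eta)^n\delta_\partial\widetilde P^n.$$
So $\xi$ has law $\bar\pi$ in step 3, and the output has law $\pi$. Each round succeeds with probability at least $1/(1+K)$.

By the same series, a round makes at most $\bar\pi(\xi)/\eta$ moves from a given state $\xi$, on average. Each move uses a bounded expected number of draws from $P(\xi,\cdot)$. Wald's identity, the invariance of $\bar\pi$ and Proposition 4.5 give the cost. □

5.2. **Approximate sampling.** Here we test extensions against stored samples, an idea used for automata in [ACJR21].

**Theorem 5.2.** *Under Hypothesis 1, for every $\gamma\ge1$ and $\varepsilon\in(0,1)$, there is an $R$-tuned $\varepsilon$-accurate sampler with $R\le CT^{2+3\gamma}\varepsilon^{-4}$ and cost at most $2K^4T^\gamma$.*

*Proof.* Consider first an ideal procedure. Given the current prefix $x$ of length $k$, draw a uniform letter $s$ and a uniform word $y\in L_{T-k-1}$. Repeat until $xsy\in L$, and then append $s$ to $x$. The output has law $\pi$.

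If $x$ has $e(x)$ completions, it occurs with probability $e(x)/c_T$ and needs $qc_{T-k-1}/e(x)$ trials on average. The expected total number of trials is thus at most
$$\sum_{k=0}^{T-1}\frac{qc_kc_{T-k-1}}{c_T}\le K^4T^\gamma.$$
Stopping after $\tau=\lceil2K^4T^\gamma/\varepsilon\rceil$ trials changes the law by at most $\varepsilon/2$.

The actual sampler draws $y$ from a table holding $n=\lceil(200\tau/\varepsilon)^2\rceil$ independent uniform words of each length. For any fixed $xs$, the two acceptance probabilities differ by at most $1/(2\sqrt n)$ on average over the table. Couple the two runs trial by trial, keeping the ideal run independent of the table. They separate with probability at most $\tau/(2\sqrt n)\le\varepsilon/400$.

By Markov's inequality, the error given the table exceeds $\varepsilon$ with probability at most $1/200$. The cost is at most $K^4T^\gamma+\tau\varepsilon/400\le2K^4T^\gamma$.

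Fill the table by Corollary 3.2. If this takes more than $R=CnT^{2+\gamma}$ queries, give up and always return an arbitrary word. For large $C$, that event has probability at most $1/200$. □

## 6. Example: self-avoiding walks

Let $L$ be the language of step sequences of self-avoiding walks in $\mathbb Z^d$. Hypothesis 1 is conjectured to hold, with $K$ independent of $T$, for $\gamma=43/32$ when $d=2$ [Nie82] and for $\gamma\approx1.157$ when $d=3$ [Cli17]. Knowing $\mu$ to relative precision $1/T$ is enough, at the price of a larger $K$.

We now count all operations. Arithmetic on real numbers and uniform draws have unit cost.

**Proposition 6.1.** *Fix $d$, and suppose that Hypothesis 1 holds for this language with $\gamma\le43/32$. Then Algorithm 1, run with $\kappa=0.55$, returns a uniform $T$-step walk in expected time $O(T^2)$.*

*Proof.* This $\kappa$ satisfies (4.1) for all $a\le11/32$. As in Theorem 5.1, it suffices to bound the time of one step of $Q$ from $\bar\pi$.

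In Lemma 3.1, explore each tree depth first, keeping the visited vertices in a balanced search tree. A try then takes time $O(\ell\log T)$, and an eligibility test takes time $O(T\log T)$. The bounds on $\|Y'\|_3$ and $\|Y\|_3$ give expected time
$$O\big(T^{2+a}\ell^{a-1}\log T\big)=O(T^2),$$
since $\kappa(1-a)>a$.

For the pools, we use the splitting into frequent and rare elements of [YZ05]. Fix a node $B$ of length $s$, and put $h=\lceil s^a\rceil$. Cut each colour class, on each half, into batches of at most $h$ walks. The number of pairs of batches to compare is at most $M_B+(N'+N'')/h+U_B/h^2$. Its $L^2$ norm is $O(\lambda_B)$, by Lemma 4.3 and (4.11).

For one pair of batches, place the junction at the origin and omit that vertex. Sort the remaining $O(hs)$ vertices. Let $\omega=\log_27$ and $g=h^{(\omega-1)/2}$.

- Vertices lying on at most $g$ walks give $O(hsg)$ intersections, which we list.
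- There are $O(hs/g)$ other vertices. We find the intersections at these by multiplying incidence matrices, in time $O(sh^\omega/g)$ [Str69].

So all valid concatenations are identified in time $O(sh^{(\omega+1)/2}\log s)$ per pair of batches. Writing out the live walks on $B$ takes expected time $O(\lambda_Bs^{1+a})$, which is no larger. The total is at most
$$CT\sum_{k\in[T]}\sum_{B\ni k}|B|^{a(\omega+3)/2-1+2\delta}\log(2|B|).$$
As $\frac{11}{32}\cdot\frac{\omega+3}2<0.9982$, the exponent is negative and the total is $O(T^2)$. □

## 7. Appendix: proof of Lemma 4.2

Put $X=\bigcup_iX(y_i)$ and fix an interval $I$. Suppose that $H_I(X)>C_0b_{|I|}$ has probability at least $e^{-u}$, and condition $X$ on this event. We will show that $\mathbb EH_I(X)\le Cb_{|I|}$, with $C$ independent of $C_0$. This is a contradiction when $C_0\ge C$. A union bound over $I$ then proves the lemma.

7.1. **Reduction to one partition.** Starting from the blocks, keep a node $B$ with probability $|B|^{-\delta}$, and otherwise replace it by its halves and continue. This produces a random partition $\Pi$ of $[T]$. Lengths vary geometrically along branches, so a family of disjoint nodes belongs to $\Pi$ with probability at least $\prod_Bc_1|B|^{-\delta}$, for some constant $c_1>0$. Set
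$$t'_v=t_v|B|^\delta/c_1=C|B|^{1-a-\delta}/T.$$
Let $V=X(y)$, with $y$ uniform in $L_I$ and independent of $X$ and $\Pi$. Then
$$\frac{\mathbb EH_I(X)}{b_{|I|}}\le\mathbb E\,\Phi(X,V),\qquad\Phi(X,V)=\prod_{v\in X\cap V\text{ with node in }\Pi}\Big(1+\frac{t'_v}{\nu_v}\Big).$$
From now on we fix $\Pi$ and delete all points whose nodes are not in it. It suffices to show that $\mathbb E\Phi(X,V)\le C$.

The nodes of $X$, or of $V$, have total length at most $2T$. By Hölder's inequality, any subset $S$ of either set satisfies
$$t'(S)\le C\big(|S|/2T\big)^{a+\delta}.\tag{7.1}$$
Moreover, with $\Lambda_j=C(T/j)^a$, every set $S$ of $j\ge1$ points satisfies
$$\mathbb P(S\subset V)\le\nu^S\Lambda_j^j,\qquad\mathbb P(S\subset X)\le e^u\nu^S\Lambda_j^j.\tag{7.2}$$
The first bound follows from (4.6). For the second, assign each point to an interval $J_i$ containing it, in at most $2^j$ ways. If $J_i$ receives $j_i$ points, apply (4.6) to it, and use $\prod_i(|J_i|/j_i)^{j_i}\le(2T/j)^j$.

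Expanding the product $\Phi$ and using (4.7), we get the rough bounds
$$\mathbb E[\Phi\mid X]\le e^{CD},\qquad\mathbb E[\Phi\mid V]\le e^{u+CD}.\tag{7.3}$$

7.2. **Nested subsets.** We iterate the greedy decomposition of [GPW20] and [KZ24]. Let $n$ be the least positive integer with $2^n\ge e\Lambda_1$. We construct $X=X_0\supset X_1\supset\dots\supset X_n$, each set being a function of the previous one.

At stage $i$, all retained values of $X_{i-1}$ start untreated. While the untreated values have probability at least $e^{-3u}$, choose a set $S$, possibly empty, maximizing
$$\frac{\mathbb P(X_{i-1}\text{ untreated},\ S\subset X_{i-1})}{\nu^S\,2^{i|S|}}.$$
On the event in the numerator, set $X_i=S$ and declare these values treated. When the loop ends, discard the values still untreated.

No set is chosen twice in one stage. By maximality,
$$\mathbb P(S'\subset X_{i-1}\mid X_i)\le\nu^{S'}2^{i|S'|}\qquad\text{whenever }S'\cap X_i=\emptyset.\tag{7.4}$$

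Compare a chosen set of size $j\ge1$ with the empty set. By (7.2), $e^{-3u}2^{ij}\le e^u\Lambda_j^j$. So either $j\le4u$, or $\Lambda_j>2^i/e$ and then $(j/2T)^a\le C2^{-i}$. Since $a+\delta\ge a(1+\delta)$, the bound (7.1) gives
$$t'(X_i)\le\tau_i:=C2^{-i(1+\delta)}+Cu\ell^{1-a}/T,\qquad0\le i\le n.$$
Construct $V=V_0\supset\dots\supset V_n$ in the same way, with the same bounds.

7.3. **Integration.** Let $\mathcal E$ be the event that neither set is ever discarded. Its complement has probability at most $2ne^{-3u}$, with $n=O(\log T)$. By (7.3), the complement contributes at most $1$ to $\mathbb E\Phi$.

Expand $\Phi(X_{i-1},V_{i-1})/\Phi(X_i,V_{i-1})$ over the subsets of $V_{i-1}\setminus X_i$. By (7.4),
$$\mathbb E[\Phi(X_{i-1},V_{i-1})\mid X_i,V_{i-1}]\le e^{2^i\tau_{i-1}}\Phi(X_i,V_{i-1}).$$
In the same way, replacing $V_{i-1}$ by $V_i$ costs a factor of at most $e^{2^i\tau_i}$. Later discards depend only on $(X_i,V_i)$, so both steps remain valid on $\mathcal E$.

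Finally, $V_n\subset V$, so (7.2) gives $\mathbb E[\Phi(X_n,V_n);\mathcal E]\le e^{\Lambda_1\tau_n}$. Altogether,
$$\mathbb E[\Phi(X,V);\mathcal E]\le\exp\Big(C\sum_{i=0}^n2^i\tau_i\Big)\le\exp\big(C+Cu\,\ell^{1-a}T^{a-1}\big)\le C,$$
by the choice of $u$. □
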